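# On the Elimination of Combination Modes in Probabilistic Deductive Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the p-programs of Lakshmanan and Sadri, confidences are conjoined and disjoined in one of five modes. We ask which further modes can be *eliminated*, meaning that every program using them can be rewritten as an ordinary p-program with exactly the same answers on every database. Programs are negation-free, and may use recursion and real confidences. We answer the question for all modes given by a continuous t-norm, a class that includes every associative copula. Such a mode can be eliminated from conjunctions if and only if it is semialgebraic and none of its ordinal summands is semialgebraically isomorphic to the Hamacher product $xy/(x+y-xy)$. Over databases with no built-in order, it can be eliminated from disjunctions if and only if it has finitely many summands, each with a generator that is either bounded and semialgebraic or the logarithm of a semialgebraic function. The second class is strictly smaller than the first. Adding the Hamacher product makes every semialgebraic continuous t-norm eliminable from conjunctions. Nevertheless, there is a monotone cubic annotation function that no p-program computes, even with all these t-norms as modes.

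## 1 Introduction

A rule language for uncertain data has to say how confidences are combined, and the right choice depends on how the underlying events interact. Lakshmanan and Sadri (2001) let the programmer choose among five *modes*: ignorance, independence, positive correlation, negative correlation and mutual exclusion. They list programs with new modes as a topic for further research. Since their programs are recursive, a new mode may turn out to be programmable from the old ones. This paper determines when that happens. Earlier work falls into two groups.

**Frameworks with Parametric Connectives.** The parametric framework (Lakshmanan & Shiri, 2001) and ProbView (Lakshmanan *et al.*, 1997) admit any combination functions that satisfy certain postulates. Lanzinger *et al.* (2024) study Datalog over arbitrary t-norms. Annotated programs (Kifer & Subrahmanian, 1992) allow general functions in rule heads. In all these frameworks, the combination functions are supplied as primitives.

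**Definability in Many-Valued Logics.** The closest work is that of Marchioni and Montagna (2008), who characterize the continuous t-norms definable in the logic ŁΠ½. Up to isomorphism, these are the finite ordinal sums. Spada (2008) adds fixpoints to that logic, and Marchioni and Spada (2011) describe the resulting functions. These logics have negation and division, which p-programs lack. Mio and Simpson (2017) study fixpoints without negation, but for piecewise linear connectives.

Those results do not answer our question. The Hamacher product is definable in ŁΠ½ and is isomorphic to the independence mode, yet we shall see that no p-program computes it. Moreover, a disjunctive mode is applied to a number of derivations that grows with the database, an issue that does not arise in propositional logics.

**Other Related Work.** Monotone queries that cannot be written without negation are known in the two-valued setting (Ajtai & Gurevich, 1987; Afrati *et al.*, 1995). The Hamacher product is an example of this kind on just two input facts. Section 5 adapts the approach of Madden and Stanton (1992) to one-dimensional Nash groups. The transcendence argument in Section 7 is the method of Bianconi (1997) and Jones *et al.* (2016).

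We prove the following results, for modes given by continuous t-norms.

- We characterize the modes that can be eliminated from conjunctions (Theorem 6.1). Apart from semialgebraicity, the only obstruction is a form of tail dependence (Corollary 6.1).
- We show that one extra mode suffices for all semialgebraic conjunctive modes (Corollary 6.2). No collection of semialgebraic modes computes the annotation function $y+(x-y)^3/3$ (Proposition 6.1).
- We characterize the modes that can be eliminated from disjunctions over unordered databases (Theorem 7.1). We also exhibit a copula that can be eliminated from conjunctions only (Example 7.1).

## 2 Motivation

We begin with an example of a new mode obtained by recursion. For now, think of confidences as single probabilities.

**Example 2.1.** Let $0\le\kappa<1$, and let the facts $e_1,e_2$ have confidences $x,y$. In the following program every mode is independence, and unlabeled rules are certain.

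$$a\leftarrow e_1.\qquad a\xleftarrow{\kappa}a.\qquad b\leftarrow e_2.\qquad b\xleftarrow{\kappa}b.$$

$$q\leftarrow a,b,r.\qquad r\xleftarrow{1-\kappa}.\qquad r\leftarrow q.$$

The fixpoint equations are $a=x+(1-x)\kappa a$, $\;b=y+(1-y)\kappa b$ and $q=ab(1-\kappa+\kappa q)$. They give

$$q=\frac{xy}{1-\kappa(1-x)(1-y)}.$$

This is the Ali–Mikhail–Haq copula, a standard model of partial positive dependence (Nelsen, 2006). As $\kappa\to1$, it tends to the *Hamacher product*

$$H(x,y)=\frac{xy}{x+y-xy},\qquad H(0,0)=0.$$

At $\kappa=1$, however, the program returns $0$. ∎

If a fact of confidence $1-x$ were available, $H$ would be easy to compute. It equals $xz$, where $z$ is the least solution of $z=y+(1-y)(1-x)z$. We shall prove that without such a fact no program computes $H$, although a large class of other modes can be programmed.

## 3 Modes and Systems of Equations

In this section we fix the definitions and relate programs to systems of real equations.

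A *confidence level* $\langle[\alpha,\beta],[\gamma,\delta]\rangle$ consists of a belief interval and a doubt interval in $[0,1]$. It is *consistent* if $\alpha+\gamma\le1$. We use the coordinates $(\alpha,\beta,1-\gamma,1-\delta)$, in which the truth order is coordinatewise. The *point confidence* $t$ has all four coordinates equal to $t$.

The *dual* of $f:[0,1]^n\to[0,1]$ is $f^*(x)=1-f(1-x_1,\dots,1-x_n)$. Positive correlation, independence and negative correlation act on every coordinate by the following six *basic operations*.

| mode | conjunction | disjunction |
|---|---|---|
| *pc* | $\min(x,y)$ | $\max(x,y)$ |
| *ind* | $xy$ | $x+y-xy$ |
| *nc* | $\max(0,x+y-1)$ | $\min(1,x+y)$ |

Ignorance and mutual exclusion act on each coordinate by a basic operation or by the constant $0$. We read a mutually exclusive disjunction as an *nc* disjunction, with which it agrees wherever it is defined.

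A *p-program* is a finite set of function-free, range-restricted rules $A\xleftarrow{c}B_1,\dots,B_m$ with consistent real confidences $c$. Each rule has a conjunctive mode, and each head predicate has a disjunctive mode. A ground instance contributes the conjunction of $c$ and its subgoals. The contributions to an atom, one for each rule and ground substitution, are disjoined. The meaning of the program is the least fixpoint of this operator. When we omit them, the confidence is $1$ and the mode is *pc*.

A *database* assigns consistent confidences to finitely many ground atoms of designated input predicates, which do not occur in heads. There is no built-in order on constants.

A *continuous t-norm* is a continuous, monotone, commutative and associative operation $T$ on $[0,1]$ with identity $1$. **All t-norms in this paper are continuous.** The *mode* $T$ conjoins by applying $T$ to every coordinate, and disjoins by applying $T^*$. Both operations preserve consistency, by monotonicity. A program is *ordinary* if it uses only the five original modes.

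**Definition 3.1.** The mode $T$ is *eliminable from conjunctions* if the following holds. For every program $P$ that is ordinary except for uses of $T$ as a conjunctive mode, there is an ordinary program $P'$, possibly with more predicates, that agrees with $P$ on the predicates of $P$ for every database. *Eliminable from disjunctions* is defined in the same way.

We use the structure theorem for t-norms (see Klement *et al.*, 2000).

**Fact 3.1.** The set $\{x:T(x,x)<x\}$ is a union of disjoint open intervals. For each of them, say $(a,b)$, there is a continuous strictly decreasing $g:[a,b]\to[0,\infty]$ with $g(b)=0$, unique up to a positive factor, such that

$$T(x,y)=g^{-1}\bigl(\min(g(x)+g(y),\,g(a))\bigr)\qquad(x,y\in[a,b]).$$

Outside these squares, $T=\min$.

We call $[a,b]$ a *summand* and $g$ its *generator*. A function is *semialgebraic* if its graph is a finite Boolean combination of real polynomial inequalities. We use quantifier elimination, cell decomposition and Puiseux expansions freely (see Bochnak *et al.*, 1998).

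**Definition 3.2.** A summand is *additive* if $g$ is semialgebraic on $(a,b]$. It is *multiplicative* if $e^{-\lambda g}$ is semialgebraic for some $\lambda>0$. It is *bounded* if $g(a)<\infty$. An unbounded additive summand is of *Hamacher type*.

The generator of $H$ is $1/x-1$. Hence a summand is of Hamacher type exactly when it is semialgebraically isomorphic to $H$, and then $1/(1+g)$ is such an isomorphism.

**Definition 3.3.** A *system* has finitely many nodes. Each is an input $x_i$, a constant in $[0,1]$, or a *gate* $v$ with an equation $u_v=G_v(u_w,u_{w'})$, where $G_v$ is a basic operation. Cycles are allowed. A function $[0,1]^n\to[0,1]$ is *programmable* if it is a component of the least solution of a system.

We may assume $w\ne w'$, by copying a node through $\min(\cdot,1)$. Programmable functions are monotone. They are also semialgebraic, because being the least solution is a first-order property. They are closed under composition and under taking the least fixpoint in one argument, since nested and simultaneous least fixpoints agree (Bekić's principle).

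**Lemma 3.1.**

(a) *Fix an ordinary program and $n$ database facts with point confidences $x_1,\dots,x_n$. The first coordinate of the confidence of any ground atom is a programmable function of $x$.*

(b) *Let $f$ be programmable, and let $B_1,\dots,B_n$ ($n\ge1$) be atoms whose variables are $\bar X$. There are ordinary rules with new head predicates that define an atom $r(\bar X)$ as follows. In each ground instance and each coordinate, $r$ equals $f(B_1,\dots,B_n)$ if all the $B_i$ are positive, and equals $0$ otherwise.*

**Proof.** For (a), ground the program and split long conjunctions and disjunctions into binary ones.

For (b), take the rules $ok(\bar X)\leftarrow B_1,\dots,B_n$ and $ok(\bar X)\leftarrow ok(\bar X)$, with disjunctive mode *nc*. In each coordinate, $ok$ is $1$ if all the $B_i$ are positive and $0$ otherwise. Now introduce a predicate for each node $v$ of a system for $f$.

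- Input $i$ gets the rule $v(\bar X)\leftarrow ok(\bar X),B_i$.
- A constant $c$ gets the rule $v(\bar X)\xleftarrow{c}ok(\bar X)$.
- A conjunctive gate gets one rule with two subgoals, and a disjunctive gate gets two rules with one subgoal each, in the corresponding mode.

Where $ok=1$, these rules reproduce the system. Where $ok=0$, their least solution is zero. ∎

By Bekić's principle, part (b) may be used even when the $B_i$ depend recursively on $r$.

## 4 A Calculus of Programmable Functions

In this section we show how to solve algebraic equations without subtraction. The conjunction and the disjunction of independence have quadratic terms of opposite signs, and this will take the place of negation.

A *box* is a product of nondegenerate compact intervals. Given a bounded real function $F$ on a box, use increasing affine maps to rescale each argument onto $[0,1]$ and the value into $[0,1]$. We write $F\in\mathcal M$ if the resulting function and its dual are both programmable.

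The choice of rescaling does not matter, because $\lambda x+c$, truncated to $[0,1]$, is programmable for all $\lambda>0$ and $c\in\mathbb R$. Indeed, $\min(1,\lambda x)$ is an *nc* disjunction of $k\ge\lambda$ copies of $(\lambda/k)x$. For $c>0$, disjoin this with $\min(1,c)$. For $c<0$, first replace $x$ by $\max(0,x+c/\lambda)$. The dual of a truncated affine map is again such a map.

It follows that $\mathcal M$ contains the constants and the projections, and is closed under these operations:

- composition, and restriction to a smaller box;
- $\min$, $\max$, and linear combinations with nonnegative coefficients;
- reflection, $F(x)\mapsto-F(-x)$;
- forming $FG$ when $F,G\ge0$, and $-FG$ when $F,G\le0$;
- *unique fixpoints*: if $F:B\times I\to I$ is in $\mathcal M$ and each $F(x,\cdot)$ has exactly one fixpoint $f(x)$, then $f\in\mathcal M$.

The last property holds because a unique fixpoint is the least one both before and after dualizing.

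**Lemma 4.1.** *Let $d$ be a polynomial on a box, and let $\sigma=\sum_i x_i$. Then $M\sigma+d$ and $M\sigma-d$ are in $\mathcal M$ for all large $M$.*

**Proof.** The functions $d$ with this property form a vector space containing the constants and the coordinates. It suffices to show that this space is closed under squaring.

If $F\in\mathcal M$ and $|F|\le K$, then $(F+K)^2$ and $-(F-K)^2$ are in $\mathcal M$. Hence $2KF\pm F^2\in\mathcal M$. Apply this to $F_+=M\sigma+d$, $F_-=M\sigma-d$ and $F_0=M\sigma$, with a common $K$. We obtain

$$4KM\sigma\pm d^2=\tfrac12(2KF_+\pm F_+^2)+\tfrac12(2KF_-\pm F_-^2)+(2KF_0\mp F_0^2)\in\mathcal M.\qquad∎$$

**Lemma 4.2.**

(a) *A polynomial whose first partial derivatives are all positive at a point is in $\mathcal M$ on a box centered there.*

(b) *Let $R(x,z)$ be a polynomial with $R(p,q)=0$ and $\partial_zR(p,q)\ne0$. Let $z=f(x)$ be the implicit function through $(p,q)$. If all first partial derivatives of $f$ are positive at $p$, then $f\in\mathcal M$ on a box centered at $p$.*

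**Proof.** (a) Move the point to the origin, and put $x=\epsilon y$ with $y\in[-1,1]^n$. The polynomial becomes $c_0+\epsilon\sum_i c_iy_i+\sum_{k\ge2}\epsilon^kQ_k(y)$, where the $c_i$ in the linear term are positive and the $Q_k$ do not depend on $\epsilon$. With $M$ from Lemma 4.1, rewrite it as

$$c_0+\sum_i\Bigl(\epsilon c_i-M\sum_{k\ge2}\epsilon^k\Bigr)y_i+\sum_{k\ge2}\epsilon^k\bigl(M\sigma(y)+Q_k(y)\bigr).$$

For small $\epsilon$, the coefficients of the $y_i$ in the first sum are positive, so the whole expression is in $\mathcal M$.

(b) Choose the sign of $R$ so that $\partial_zR<0$ at $(p,q)$. Then every $\partial_{x_i}R$ is positive there. For small $\epsilon>0$, the polynomial $Q=z+\epsilon R$ has positive partial derivatives at $(p,q)$, with $\partial_zQ<1$. By (a), on a small box $B\times I$ centered at $(p,q)$, the function $Q$ is in $\mathcal M$ and is a contraction in $z$. After shrinking $B$, it takes its values in $I$. Its unique fixpoint is $f(x)$. ∎

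**Proposition 4.1.** *Every continuous, nondecreasing, semialgebraic function $f$ on a compact interval is in $\mathcal M$.*

**Proof.** We first treat $x^{1/p}$ on $[0,1]$, for a positive integer $p$. By Lemma 4.1, $z-\epsilon z^p\in\mathcal M$ for small $\epsilon>0$. The truncation of $z-\epsilon z^p+\epsilon x$ to $[0,1]$ has the unique fixpoint $x^{1/p}$.

Next we show that $f\in\mathcal M$ on a short interval to the right of any given point. Translate so that the point is $0$ and $f(0)=0$. Unless $f$ is constant there, its Puiseux expansion gives

$$f(x)=t^m s(t),\qquad t=x^{1/p}.$$

Here $m\ge0$ is an integer, and $s$ is a convergent algebraic power series with $s(0)=0$ and $s'(0)>0$. It suffices to show that $s\in\mathcal M$ to the right of $0$.

Let $R(t,Z)\ne0$ be a polynomial of least degree in $Z$ with $R(t,s(t))=0$. Then $\partial_ZR(t,s(t))$ has some finite order $\ell$ at $0$. Put $k=\ell+2$, and write $s=A(t)+t^kw(t)$, with the polynomial $A$ chosen so that $w(0)=w'(0)=1$. Taylor's formula gives

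$$R(t,A+t^kW)=\sum_{i\ge1}\frac{\partial_Z^iR(t,s)}{i!}\,t^{ki}\,(W-w)^i .$$

Since $2k>\ell+k$, this polynomial is divisible by $t^{\ell+k}$. The quotient vanishes on $W=w(t)$, and has nonzero $W$-derivative at $(0,1)$. By Lemma 4.2(b), $w\in\mathcal M$ near $0$. Since $A'(0)=s'(0)>0$, Lemma 4.2(a) gives $A\in\mathcal M$ near $0$. Hence $s=A+t^kw\in\mathcal M$ for small $t\ge0$.

Reflection gives the same conclusion to the left of each point. By compactness, there is a subdivision $t_0<\dots<t_n$ of the domain with $f\in\mathcal M$ on each piece. Let $\pi_i$ be truncation to $[t_{i-1},t_i]$. Then

$$f(x)=f(t_0)+\sum_i\bigl(f(\pi_ix)-f(t_{i-1})\bigr)\in\mathcal M.\qquad∎$$

## 5 The Structure of Semialgebraic Modes

Throughout this section, $T$ is a semialgebraic t-norm. The set $\{x:T(x,x)<x\}$ is then semialgebraic, so $T$ has finitely many summands. Fix one of them, $[a,b]$, with generator $g$. Put $L=g(a)$ and $\theta=g^{-1}$. The generator need not be semialgebraic, but it is constrained by a classical theorem.

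**Fact 5.1** (Weierstrass; see Villarino, 2012). Let $\phi$ be analytic and nonconstant near $0$. Suppose that $\phi(s),\phi(t),\phi(s+t)$ satisfy a fixed nonzero polynomial relation. Then $\phi$ is algebraic over $\mathbb C(E)$, where $E(s)$ is one of the following: $s$, an exponential $e^{\mu s}$ with $\mu\in\mathbb C\setminus\{0\}$, or a Weierstrass elliptic function $\wp(s)$.

We need two observations. First, $T$ is strictly increasing in each argument on the open set

$$\Omega=\{(x,y)\in(a,b)^2:T(x,y)>a\}.$$

So, outside a semialgebraic subset of dimension at most one, $T$ is analytic on $\Omega$ with positive partial derivatives.

Second, suppose $L<\infty$. For $c\in(a,b)$ and a large integer $N$, define

$$\varphi_c(x)=\theta\bigl(g(c)+g(x)/N\bigr)\qquad(x\in[a,b]).\tag{1}$$

This map is continuous and strictly increasing, and its image shrinks to $c$ as $N\to\infty$. It is semialgebraic, because $\varphi_c(x)=T(c,z)$, where $z$ is the largest element of $[a,b]$ whose $N$-th power under $T$ is $x$.

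**Lemma 5.1.**

(i) *For each $\epsilon>0$, the function $\theta$ is analytic at all but finitely many points of $(\epsilon,L)$.*

(ii) *If $\theta$ is analytic at $s_0\in(0,L/2)$, then near $s_0$ one of the functions $E$ of Fact 5.1 is algebraic over $\mathbb C(\theta)$.*

(iii) *If $L<\infty$ and this $E$ is $s$ or a real exponential, the summand is additive or multiplicative.*

(iv) *If $L=\infty$, the summand is additive or multiplicative.*

**Proof.** (i) A monotone function is differentiable almost everywhere. So we can choose $y_0$ with $0<g(y_0)<\epsilon$ such that $g'(y_0)$ exists and the line $y=y_0$ meets the exceptional subset of $\Omega$ in a finite set. On $\Omega$ we have $g(T(x,y))=g(x)+g(y)$. Hence, for nonexceptional $x$, the function $g$ is differentiable at $z=T(x,y_0)$, with

$$g'(z)=g'(y_0)/\partial_yT(x,y_0).$$

Here $x$ is an analytic function of $z$, and $z$ ranges over all but finitely many points of $(a,y_0)$. Also $g'(y_0)\ne0$, since otherwise $g$ would be constant on an interval. Thus $g$ is analytic with nonzero derivative at these points.

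(ii) Let $\phi(s)=\theta(s_0+s)$. For small $s,t$, the identity $T(\phi(s),\phi(t))=T(\phi(s+t),\phi(0))$ determines $\phi(s+t)$ as a semialgebraic function of $\phi(s)$ and $\phi(t)$. So Fact 5.1 applies. Translates of $E$ are algebraic over $\mathbb C(E)$, and $\theta$ is nonconstant, so the claim follows.

(iii) The real analytic function $E(g(x))$ is algebraic, and hence semialgebraic on a small interval around $c=\theta(s_0)$. Choose $N$ so that $\varphi_c$ maps $[a,b]$ into that interval. Now use $g(x)=N\bigl(g(\varphi_c(x))-g(c)\bigr)$.

(iv) By (i), $\theta$ is analytic on a half-line. Take $s_0$ there. The polynomial relation between $\theta$ and $E$ persists along the half-line. So $E(g(x))$ is a branch of an algebraic function on some $(a,a+\epsilon)$, and has a Puiseux expansion at $a$. Consequently, as $s\to+\infty$, the value $E(s)$ converges in the Riemann sphere and $E(s)/|E(s)|$ converges too.

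This excludes exponentials with nonreal $\mu$. It also excludes $\wp$, because modulo the period lattice the real line returns arbitrarily close to each of its points. Hence $g$, or some $e^{-\lambda g}$, is semialgebraic on $(a,a+\epsilon)$. For $c$ in that interval, the identity $g(x)=g(T(x,c))-g(c)$ extends this to $(a,b]$. ∎

**Proposition 5.1.** *If the summand is not of Hamacher type, then $T\in\mathcal M$ on $[a,b]^2$.*

**Proof.** If $L=\infty$, then some $\rho=e^{-\lambda g}$ is semialgebraic, by Lemma 5.1(iv). We have $T(x,y)=\rho^{-1}(\rho(x)\rho(y))$, and Proposition 4.1 applies to $\rho$ and $\rho^{-1}$.

Let $L<\infty$. Take a disc in $\Omega$ on which $T$ is analytic with positive partial derivatives. At a generic point $(c,d)$ of the disc, $T$ is a simple root of its minimal polynomial. By Lemma 4.2(b), $T\in\mathcal M$ on a box centered at $(c,d)$.

Put $z=T(c,d)$. Choose $N$ so large that $(\varphi_c,\varphi_d)$ maps $[a,b]^2$ into this box and $g(z)+2L/N<L$. By (1),

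$$T(x,y)=\varphi_z^{-1}\Bigl(\max\bigl(\varphi_z(a),\;T(\varphi_c(x),\varphi_d(y))\bigr)\Bigr).$$

The unary functions here are in $\mathcal M$ by Proposition 4.1. ∎

## 6 Conjunctive Modes

We can now state our first main result.

**Theorem 6.1.** *For a continuous t-norm $T$, the following are equivalent.*

1. *$T$ is eliminable from conjunctions.*
2. *$T$ is programmable.*
3. *$T^*$ is programmable.*
4. *$T$ is semialgebraic and has no summand of Hamacher type.*

The main remaining task is to show that $H$ is not programmable. We do so by following the derivatives of the nodes of a system, in Lemmas 6.1 and 6.2.

Consider a system with inputs $x,y$ and least solution $(u_v)$. There are finitely many connected open semialgebraic *cells*, whose union is dense in the square, with the following property. On each cell all the $u_v$ are analytic, and each of

$$u_v,\qquad 1-u_v,\qquad u_v-u_w,\qquad\partial_xu_v,\qquad\partial_yu_v$$

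has constant sign (possibly zero).

Fix a cell $U$. A node is *live* if its value is nonconstant on $U$. In that case $0<u_v<1$ on $U$. We draw weighted *arcs* out of each live gate $v$.

- If $G_v$ is $\min$ or $\max$, the arcs go to the arguments $w$ with $u_w=u_v$ on $U$. The weight $J_{vw}$ is $1$ if there is one such argument, and $1/2$ if there are two.
- Otherwise the arcs go to the live arguments, and $J_{vw}$ is the partial derivative of $G_v$. If $w'$ is the other argument, this weight is $1$ for the *nc* operations, $u_{w'}$ for the product, and $1-u_{w'}$ for its dual.

All arcs end at live nodes, all weights are positive, and on $U$ we have

$$\nabla u_v=\sum_{v\to w}J_{vw}\nabla u_w.\tag{2}$$

**Lemma 6.1.** *If $\partial_xu_v\ne0$ on $U$, there is a path from $v$ to the input $x$. The same holds for $y$.*

**Proof.** Let $C$ be the set of nodes reachable from $v$, including $v$, and suppose $x\notin C$. Take $p\in U$ and $p'=p-(\epsilon,0)$ with $\epsilon>0$ small. Let $u'$ agree with $u(p')$ on $C$ and with $u(p)$ elsewhere. Then $u'\le u(p)$, and $u'$ gives the inputs the values $p$.

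At a gate outside $C$, monotonicity gives $G(u')\le u'$. At a gate in $C$ we have $G(u')=u'$. Indeed, an argument not joined to the gate by an arc is either constant on $U$, or is an unselected argument of $\min$ or $\max$, which stays unselected for small $\epsilon$.

Thus $u'$ is a prefixpoint for the inputs $p$. Since $u(p)$ is the least prefixpoint, $u(p)\le u'$. Hence $u_v(p)=u_v(p')$, which contradicts $\partial_xu_v\ne0$. ∎

The functions $u_v^*$ solve the system obtained by dualizing the gates and complementing the constants. They need not be its least solution. However, their cells and arcs correspond to those above, so (2) and Lemma 6.1 hold for them too.

**Lemma 6.2.** *Neither $H$ nor $H^*$ is programmable.*

**Proof.** Otherwise, by the preceding remark, some system has a monotone semialgebraic solution that satisfies (2) and Lemma 6.1, and has $H$ at a node $o$. We use only these properties.

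*Step 1: exponents.* Some cell contains a region $0<x<x_0$, $\;0<y<x^K$. We work in such a region, shrinking it finitely many times. All limits are iterated: first $y\to0$, then $x\to0$.

A semialgebraic function $f$ has constant sign on a small enough region of this form. If it is positive, there are rational numbers $j,k$ and a constant $c>0$ with

$$\frac{f}{x^jy^k}\to c,\qquad\frac{x\,\partial_xf}{f}\to j,\qquad\frac{y\,\partial_yf}{f}\to k.\tag{3}$$

To see this, expand $f$ as a Puiseux series in $y$, locally uniformly in $x\in(0,x_0)$, and then expand the leading coefficient at $x=0$. Write $j(f)$ for the exponent $j$. For positive functions,

$$j(f_1f_2)=j(f_1)+j(f_2),\qquad j(1/f)=-j(f),\qquad j(f_1+f_2)\in\{j(f_1),j(f_2)\}.\tag{4}$$

For a live node $v$, put $\tilde u_v=u_v-\lim u_v$. This function is positive, monotone and tends to $0$. So its exponents $j_v,k_v$ are nonnegative and not both zero. Partition the live nodes into

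$$X=\{v:j_v>0\},\qquad Y=\{v:j_v=0\}.$$

Then $x\in X$ and $y\in Y$. Also $o\in Y$, since $H/y\to1$.

*Step 2: every arc leaving a node $v\in Y$ has $j(J_{vw})=0$.* The weight has a positive limit, unless $v$ is a product gate whose other argument $u_{w'}$ tends to $0$. In that case $\tilde u_v=u_wu_{w'}$, so $j(u_w)+j(u_{w'})=0$. Both terms are nonnegative by monotonicity. Hence $j(J_{vw})=j(u_{w'})=0$.

*Step 3: linear equations on $Y$.* Put $\xi_v=x\,\partial_xu_v$ and $\eta_v=y\,\partial_yu_v$. For $v\in Y$, (3) shows that $\eta_v>0$, that $j(\eta_v)=0$, and that the ratio $r_v=\xi_v/\eta_v$ tends to $0$. For the input $y$ we have $r_y=0$.

For a gate $v\in Y$, equation (2) gives $\sum_{v\to w}J_{vw}(\xi_w-r_v\eta_w)=0$. Separating $X$ from $Y$, we obtain

$$\sum_{v\to w,\;w\in Y}c_{vw}(r_v-r_w)=b_v,\tag{5}$$

where

$$c_{vw}=J_{vw}\eta_w,\qquad b_v=\sum_{v\to w,\;w\in X}J_{vw}(\xi_w-r_v\eta_w).$$

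For $w\in X$ we have $(\xi_w-r_v\eta_w)/\tilde u_w\to j_w>0$. So $b_v=0$ exactly when $v$ has no arc into $X$. Together with Step 2, this yields the following property.

(∗) *Each $c_{vw}$ is positive with $j(c_{vw})=0$. Each $b_v$ is either zero, or positive with $j(b_v)>0$.*

*Step 4: every node of $Y$ has a path to $y$ inside $Y$.* Suppose that the set $C$ of nodes of $Y$ without such a path is nonempty. Fix a point of the region, and let $C_0$ consist of the nodes of $C$ that minimize $r_v$ there. For $v\in C_0$, all successors of $v$ in $Y$ lie in $C$, so the left side of (5) is at most $0$. Hence $b_v=0$, and all these successors lie in $C_0$. Thus no arc leaves $C_0$. But $C_0$ consists of live nodes and contains no input, contrary to Lemma 6.1.

*Step 5: elimination.* We remove the nodes of $Y\setminus\{o,y\}$ one at a time, by the subtraction-free elimination known from Markov chains (Grassmann *et al.*, 1985). Loops contribute nothing to (5) and are dropped. Missing arcs have coefficient $0$.

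To remove $w$, put $d_w=\sum_{z\ne w}c_{wz}$, which is positive because $w$ has a path to $y$. Solve the equation of $w$ for $r_w$ and substitute. The remaining equations again have the form (5), with

$$c'_{vz}=c_{vz}+\frac{c_{vw}c_{wz}}{d_w},\qquad b'_v=b_v+\frac{c_{vw}b_w}{d_w}.$$

This preserves paths to $y$, and by (4) it preserves (∗).

In the end we have one equation, $c_{oy}r_o=b_o$. So either $r_o=0$ or $j(r_o)>0$. However, $\partial_xH=H^2/x^2$ and $\partial_yH=H^2/y^2$. Therefore $r_o=y/x$ and $j(r_o)=-1$, a contradiction. ∎

**Proof of Theorem 6.1.** For 1 ⇒ 2, eliminate $T$ from the rule $q\leftarrow e_1,e_2$ and apply Lemma 3.1(a).

For 2 ⇒ 1, consider a rule $A\xleftarrow{c}B_1,\dots,B_m$ with conjunctive mode $T$. Add a new nullary fact $B_0$ with confidence $c$. The $(m+1)$-ary iterate of $T$ is programmable, and vanishes when any argument vanishes. Lemma 3.1(b) therefore computes it from $B_0,\dots,B_m$ in an atom $r(\bar X)$. Replace the rule by $A\leftarrow r(\bar X)$. The ground instances of the two rules correspond bijectively and make the same contributions.

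For 4 ⇒ 2 and 4 ⇒ 3, subdivide $[0,1]$ at the endpoints of the summands, obtaining $0=t_0<\dots<t_n=1$. Let $\pi_i$ be truncation to $[t_{i-1},t_i]$. Fact 3.1 gives

$$T(x,y)=\sum_i\bigl(T(\pi_ix,\pi_iy)-t_{i-1}\bigr).\tag{6}$$

On each square $[t_{i-1},t_i]^2$, either $T=\min$ or Proposition 5.1 applies. Hence $T\in\mathcal M$.

Finally, assume 2 or 3. Then $T$ is semialgebraic. If it had a summand of Hamacher type, then $\rho=1/(1+g)$ would give

$$H(x,y)=\rho\bigl(T(\rho^{-1}x,\rho^{-1}y)\bigr).\tag{7}$$

By Proposition 4.1, $H$ or $H^*$ would be programmable, contrary to Lemma 6.2. ∎

The criterion can be stated without generators.

**Corollary 6.1.** *A semialgebraic t-norm $T$ is eliminable from conjunctions if and only if, for every summand $[a,b]$,*

$$\lim_{t\downarrow0}\frac{T(a+t,a+t)-a}{t}=0.$$

**Proof.** For a bounded summand, the numerator vanishes for small $t$. For an unbounded multiplicative summand, $e^{-\lambda g(a+t)}\sim ct^p$ with $p>0$, so the numerator is $O(t^2)$. For Hamacher type, $g(a+t)\sim ct^{-p}$ with $p>0$, and the limit is $2^{-1/p}$. By Lemma 5.1(iv), there are no other cases. ∎

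For a copula with the single summand $[0,1]$, this limit is the coefficient of lower tail dependence. It is the limiting conditional probability of one rare event given another equally rare one.

**Corollary 6.2.** *If $H$ is admitted as a sixth conjunctive mode, every semialgebraic t-norm is eliminable from conjunctions.*

**Proof.** Solve (7) for $T$ on each summand of Hamacher type, and substitute in (6). This expresses $T$ as a composition of $H$ and members of $\mathcal M$. The construction of Lemma 3.1(b) works unchanged with $H$-gates. ∎

Even so, these modes do not capture all monotone polynomial annotation functions.

**Proposition 6.1.** *The function $f(x,y)=y+(x-y)^3/3$ is monotone from $[0,1]^2$ to $[0,1]$. No p-program computes it from two facts with point confidences $x,y$, even if all semialgebraic t-norms are admitted as conjunctive and disjunctive modes.*

**Proof.** The partial derivatives are $(x-y)^2$ and $1-(x-y)^2$, and $f(0,0)=0$, $f(1,1)=1$. This proves the first claim.

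By the proof of Corollary 6.2 and its dual, a program for $f$ would give a system whose gates are basic operations, $H$ and $H^*$. The function $H$ is analytic with positive partial derivatives wherever it is positive, and dually for $H^*$. So (2) and Lemma 6.1 hold for these systems, with the same proofs.

Some cell contains an open half-disc whose diameter lies on the diagonal. Let $p$ be its center. The half-disc contains points $p^-$ and $p^+$ that lie strictly below and strictly above $p$ in both coordinates. Near $p$, every live value therefore lies in the compact interval $[u_v(p^-),u_v(p^+)]\subset(0,1)$. So all arc weights are bounded away from $0$ there.

By Lemma 6.1, there is a path from the output to $x$. By (2), $\partial_xf$ is at least the product of the weights on that path. But $\partial_xf\to0$ at $p$, a contradiction. ∎

## 7 Disjunctive Modes

Theorem 6.1 settles disjunctions of a fixed number of arguments. In this section we treat the general case, where a single program must disjoin arbitrarily many derivations.

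**Theorem 7.1.** *A continuous t-norm $T$ is eliminable from disjunctions if and only if it has finitely many summands and each of them is either multiplicative, or additive and bounded.*

For necessity we use two published results. Write $\mathbb R_{\exp}$ for the ordered real field with exponentiation. Definability allows real parameters.

**Fact 7.1** (Wilkie, 1996; Jones & Wilkie, 2008). Let $\theta$ be a function on an interval, definable in $\mathbb R_{\exp}$. On some subinterval there are real analytic functions $f_1(s)=s,\ f_2=\theta,\ f_3,\dots,f_n$ with the following property. For suitable real polynomials $R_1,\dots,R_{n-1}$, the map

$$(X_1,\dots,X_n)\mapsto\bigl(R_i(X_1,\dots,X_n,e^{X_1},\dots,e^{X_n})\bigr)_{i<n}$$

vanishes and has Jacobian rank $n-1$ at every point $(f_1(s),\dots,f_n(s))$.

**Fact 7.2** (Ax, 1971; Kirby, 2009). Let $h_1,\dots,h_r$ ($r\ge1$) be holomorphic germs in $s$ that are linearly independent over $\mathbb Q$ modulo constants. Then, for every Weierstrass function $\wp$,

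$$\operatorname{trdeg}_{\mathbb C}\mathbb C(h_i,e^{h_i}:i\le r)\ge r+1,\qquad\operatorname{trdeg}_{\mathbb C}\mathbb C(s,\wp(s),h_i,e^{h_i}:i\le r)\ge r+2.$$

The second inequality is Kirby's Theorem 3.8 for the product of $\mathbb G_m^r$ and an elliptic curve, whose connected algebraic subgroups are products of subgroups of the two factors.

Each summand of $T$ gives, by reflection, an interval on which $T^*$ is generated by the increasing function $h(x)=g(1-x)$. In this section, $[a,b]$ denotes the reflected interval. Thus $h(a)=0$, $\;h(b)=L$ and $h^{-1}=1-\theta$. On $[a,b]^2$ we have

$$T^*(x,y)=h^{-1}\bigl(\min(h(x)+h(y),L)\bigr).$$

**Lemma 7.1.** *If $T$ is eliminable from disjunctions, then for each bounded summand, $\theta$ is definable in $\mathbb R_{\exp}$ on some interval $(0,\epsilon)$.*

**Proof.** Let $P'$ be an ordinary program equivalent to the rule $q\leftarrow e(X)$ with disjunctive mode $T$. Run it on the facts $e(c_1),\dots,e(c_N)$, all with point confidence $t$, where the $c_i$ are new constants. Every stage of the fixpoint iteration is invariant under permutations of the $c_i$.

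For $N$ at least some $N_0$, the orbits of ground atoms are indexed by a finite set of equality patterns that does not depend on $N$. Fix a ground atom containing $j$ distinct new constants. The rule instances with this head also fall into finitely many patterns. A pattern using $i$ further new constants has

$$(N-j)(N-j-1)\cdots(N-j-i+1)$$

instances, and they all make the same contribution.

The first coordinates therefore form the least solution of a fixed finite set of equations, with right sides of the forms

$$\max_k z_k,\qquad\min\Bigl(1,\sum_k n_k(N)z_k\Bigr),\qquad1-\prod_k(1-z_k)^{n_k(N)}.$$

Here each $z_k$ is a conjunction of unknowns, constants and $t$, and each $n_k$ is one of the polynomials above.

Take $N_0$ so large that the $n_k$ are positive and nondecreasing on $[N_0,\infty)$. The equations then make sense for *real* $N\ge N_0$, and they are monotone in $N$, in $t$ and in the unknowns. Let $F(N,t)$ be the $q$-component of their least solution. It is monotone and definable in $\mathbb R_{\exp}$.

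For integer $N$ and $t\in[a,b]$, we have $h(F(N,t))=\min(Nh(t),L)$. So for real $N$,

$$\min(\lfloor N\rfloor h(t),L)\le h(F(N,t))\le\min(\lceil N\rceil h(t),L).\tag{8}$$

Fix $c\in(a,b)$, and let $t_N=\inf\{t\in[a,b]:F(N,t)\ge c\}$. By (8),

$$h(c)/\lceil N\rceil\le h(t_N)\le h(c)/\lfloor N\rfloor.$$

Applying (8) again, we get, for $0<s<1$,

$$\lim_{N\to\infty}F(sN,t_N)=h^{-1}(s\,h(c)).$$

The limit is over real $N$, so it is first-order definable in $\mathbb R_{\exp}$. ∎

**Lemma 7.2.** *Let $T$ be semialgebraic. A bounded summand for which $\theta$ is definable in $\mathbb R_{\exp}$ on some $(0,\epsilon)$ is additive or multiplicative.*

**Proof.** Apply Fact 7.1 inside $(0,\min(\epsilon,L/2))$, and pass to germs at a point $s_0$ of the subinterval. Let $K=\mathbb C(f_i,e^{f_i}:i\le n)$. Let $r$ be the dimension of the $\mathbb Q$-span of the $f_i$ modulo constants. We claim that $\operatorname{trdeg}_{\mathbb C}K\le r+1$.

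This degree is the dimension over $K$ of the space of $\mathbb C$-derivations $D$ of $K$. On that space, consider the linear map

$$D\mapsto\bigl(e^{-f_i}De^{f_i}-Df_i\bigr)_{i\le n}.$$

Every integer relation among the $f_i$ modulo constants also holds among these coordinates. So the image has dimension at most $r$. A derivation in the kernel is determined by the vector $(Df_i)_i$, and the Jacobian matrix of Fact 7.1 annihilates that vector. So the kernel has dimension at most $1$. This proves the claim.

Let $E$ be given by Lemma 5.1(ii). It is algebraic over $K$, so $K(E)$ also has transcendence degree at most $r+1$. Choose a basis $h_1,\dots,h_r$ of the span from among the $f_i$.

If $E=\wp$, this contradicts the second inequality of Fact 7.2. Suppose that $E=e^{\mu s}$ with $\mu$ nonreal. The $h_i$ are real, so taking imaginary parts shows that $h_1,\dots,h_r,\mu s$ are independent modulo constants. This contradicts the first inequality. Hence $E$ is $s$ or a real exponential, and Lemma 5.1(iii) applies. ∎

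**Proof of Theorem 7.1.** *(Only if.)* Eliminate $T$ from the rule $q\leftarrow e(X)$, and apply Lemma 3.1(a) to a database with two facts. This shows that $T^*$ is programmable. By Theorem 6.1, $T$ is semialgebraic and has no summand of Hamacher type. So it has finitely many summands, and by Lemma 5.1(iv) the unbounded ones are multiplicative. Lemmas 7.1 and 7.2 deal with the bounded ones.

*(If.)* For each summand we choose a function $\rho$ on $[a,b]$ and an ordinary disjunction $\vee$:

- for an additive bounded summand, $\rho=h/L$ and the mode *nc*;
- for a multiplicative summand, $\rho=1-e^{-\lambda h}$ and the mode *ind*.

Put $\psi(t)=\rho^{-1}(\min(t,\rho(b)))\in[a,b]$, and then extend $\rho$ to $[0,1]$ by truncating its argument. Both functions are programmable by Proposition 4.1, and $\rho(0)=0$.

Given values $z_1,\dots,z_N$ with maximum $m$, put $s=\bigvee_i\rho(z_i)$. Define the *term* of the summand to be $\psi(s)$ if $s>0$, and $0$ otherwise. There are three cases.

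- If $m\le a$, the term is $0$.
- If $a<m<b$, the term is $T^*(z_1,\dots,z_N)$, since arguments at most $a$ do not affect this disjunction.
- If $m\ge b$, the term is at most $m$.

We always have $T^*(z_1,\dots,z_N)\ge m$, with equality when $m$ lies in none of the intervals $(a,b)$. Hence $T^*(z_1,\dots,z_N)$ is the maximum of the $z_i$ and the terms of all the summands.

It remains to express this by rules. Let $p$ have disjunctive mode $T$. In the $i$-th rule for $p$, with head $p(\bar t_i)$ and variables $\bar X_i$, replace the head by a new atom $d_i(\bar X_i)$. Each contribution to $p$ now has its own ground atom. For each summand $k$, do the following.

1. Use Lemma 3.1(b) to compute $\rho_k(d_i(\bar X_i))$ in an atom $r_{ki}(\bar X_i)$.
2. Add the rules $s_k(\bar t_i)\leftarrow r_{ki}(\bar X_i)$, giving $s_k$ the disjunctive mode chosen for the summand.
3. Apply Lemma 3.1(b) to $\psi_k$ and $s_k(\bar Y)$. This computes the term of the summand in an atom $r'_k(\bar Y)$.

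Finally, add the rules $p(\bar t_i)\leftarrow d_i(\bar X_i)$ and $p(\bar Y)\leftarrow r'_k(\bar Y)$, with disjunctive mode *pc*. For any values of the old predicates, the least values of the new ones give $p$ exactly the disjunction it had before. By Bekić's principle, the least fixpoint is unchanged on the old predicates. ∎

**Example 7.1.** Each of the following t-norms has the single summand $[0,1]$. The last two columns say whether it can be eliminated.

| t-norm | generator | from conjunctions | from disjunctions |
|---|---|---|---|
| Ali–Mikhail–Haq, $-1\le\kappa<1$ | $\log\frac{1-\kappa(1-x)}{x}$ | yes | yes |
| Yager, rational $p>0$ | $(1-x)^p$ | yes | yes |
| arcsine | $\arcsin(1-x)$ | yes | no |
| Clayton, rational $p>0$ | $x^{-p}-1$ | no | no |

The third generator is convex, so it defines a copula (Nelsen, 2006). Its disjunction is $x\sqrt{1-y^2}+y\sqrt{1-x^2}$ when $x^2+y^2\le1$, and $1$ otherwise. Thus the t-norm is semialgebraic and its summand is bounded. The summand is neither additive nor multiplicative, because $\sin s$ is algebraic neither over $\mathbb C(s)$ nor over $\mathbb C(e^{\lambda s})$ for real $\lambda$. ∎

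## 8 Conclusions

We have determined which continuous t-norms add expressive power to p-programs, both as conjunctive and as disjunctive modes. Whenever elimination is possible, it needs only independence and the two correlation modes. Among semialgebraic t-norms there are two obstacles. Summands of Hamacher type are already out of reach on two facts. Bounded summands that are neither additive nor multiplicative can be programmed for any fixed number of arguments, but not for an unordered set of derivations.

Our translations preserve least fixpoints. They introduce recursion that may converge only at stage $\omega$, so they do not carry over the polynomial termination bound of Lakshmanan and Sadri. Three problems remain open: (1) to describe all programmable functions of two or more arguments, (2) to treat t-norms that are only left-continuous, and (3) to treat modes that, like ignorance, apply different operations to lower and upper bounds.
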